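\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\ProbTwo}{\mathcal{P}_2}
\newcommand{\W}{\operatorname{W}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\pr}{\mathrm{proj}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Wasserstein Flow Matching without Superposition:\\
A Short Proof for Nested Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

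\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the flow matching theorem of Piening,
Duong and Steidl on the Wasserstein-on-Wasserstein (WoW) space, with no added
assumptions. Its hardest assertion is that the kinetic energy of the
least-squares velocity field is at least the squared WoW distance. The original
proof takes this from a Benamou--Brenier formula, which rests on an
infinite-dimensional superposition principle. We obtain it by gluing two random
couplings and expanding a square. The proof uses no superposition principle,
regularization, duality or measurable selection.
\end{abstract}

\section{Introduction}

Flow matching \citep{albergo,lipman,liu} joins coupled source and target samples
by straight lines and regresses their velocity on their current position. When
the samples are themselves probability measures, such as point clouds
\citep{haviv25}, source and target become \emph{metameasures}, that is, laws of
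random measures. Piening, Duong and Steidl \citep{pds} proved that flow matching
is valid in this setting for every random coupling. The regression problem has a
unique solution, this solution drives the interpolating curve through the
Wasserstein-on-Wasserstein (WoW) continuity equation, and its kinetic energy lies
between the squared WoW distance and the cost of the coupling.

Most of this follows from the chain rule and the properties of conditional
expectation. The exception is the lower energy bound, for which \citep{pds}
invokes the Benamou--Brenier formula of Pinzi and Savar\'e
\citep[Thm.~1.3]{ps}. That formula is proved by embedding $\Prob(\R^d)$ into
$\R^\infty$, decomposing the solution into curves of measures by a superposition
principle, and applying the Euclidean theory of the continuity equation to these
curves. The other routes to the bound that we know of also pass through a
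superposition principle.

In this work, we construct no trajectories of the velocity field. We ask instead
how fast the curve can move away from its source. Match the moving particle at
time $t$ with a source particle that depends only on its current position and its
current cloud, and keep this matching for a time $h$. The regression residual is
uncorrelated with the matching, so it affects the cost only at order $h^2$. Hence
the distance from the source grows no faster than the norm of the regressed
velocity, and integration gives the bound. Differentiating a Wasserstein distance
by gluing is classical \citep{ags}, and gluing of nested plans appears in
\citep{vauthier}. Appendix~\ref{app:related} describes what we take from these
and other works. Our \textbf{contributions} are
\begin{itemize}
\item a one-step estimate for the cost of random couplings whose first-order term
involves only the regressed velocity (Lemma~\ref{lem:step});
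\item a proof of the full theorem of \citep{pds} from this estimate and textbook
measure theory (Theorem~\ref{thm:main}).
\end{itemize}
Appendix~\ref{app:proofs} contains both proofs.

\section{Curves between Metameasures}

We fix notation, explain the idea for ordinary measures, and then state the
estimate and the theorem for metameasures.

\subsection{Wasserstein Geometry}

For a complete separable metric space $(Y,d_Y)$, let $\Prob(Y)$ be the Polish
space of Borel probability measures with the narrow topology. On the Borel subset
$\ProbTwo(Y)$ of measures with a finite second moment, $\W_2^2(\mu,\nu)$ is the
infimum of $\int d_Y^2\,\dd\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. The
metric $\W_2$ and the narrow topology give the same Borel sets. We write $\W_2$
when $Y=\R^d$, and $\bW_2$ when $Y=(\ProbTwo(\R^d),\W_2)$.

Let $I=[0,1]$. For $\pi\in\Prob(\R^d\times\R^d)$ and $t\in I$, put
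\[
\pr^t(x,x')\coloneqq(1-t)x+tx',\qquad \pi_t\coloneqq\pr^t_\sharp\pi ,
\]
so that $\pi_0$ and $\pi_1$ are the marginals of $\pi$. A \emph{random coupling}
of $\bmu,\bnu\in\ProbTwo(\ProbTwo(\R^d))$ is a measure
$\bPi\in\Prob(\Prob(\R^d\times\R^d))$ under which $\pi_0\sim\bmu$ and
$\pi_1\sim\bnu$. We write $\bPi\in\RC(\bmu,\bnu)$ and
\[
\cost(\bPi)\coloneqq\iint\|x'-x\|^2\,\dd\pi(x,x')\,\dd\bPi(\pi).
\]
The law of $(\pi_0,\pi_1)$ couples $\bmu$ with $\bnu$, and $\pi$ couples $\pi_0$
with $\pi_1$. Thus the definitions give
\begin{equation}\label{eq:trivial}
\bW_2^2(\bmu,\bnu)\le\int\W_2^2(\pi_0,\pi_1)\,\dd\bPi(\pi)\le\cost(\bPi).
\end{equation}

\subsection{Wasserstein-on-Euclidean}\label{sec:euclid}

This subsection serves as motivation only. Fix
$\pi\in\ProbTwo(\R^d\times\R^d)$, draw $(X_0,X_1)\sim\pi$, and set $U=X_1-X_0$
and $X_t=X_0+tU$. The flow matching field is $v_t(X_t)=\E[U\mid X_t]$. For fixed
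$t$, couple $Z\sim\pi_0$ optimally with $X_t$, conditionally independently of $U$
given $X_t$. Then
\[
\W_2^2(\pi_0,\pi_{t+h})\le\E\|X_t-Z+hU\|^2
=\W_2^2(\pi_0,\pi_t)+2h\,\E\langle X_t-Z,v_t(X_t)\rangle+h^2\,\E\|U\|^2 .
\]
By Cauchy--Schwarz, $\W_2(\pi_0,\pi_t)$ grows at rate at most
$\|v_t\|_{L^2(\pi_t)}$.

When $\pi$ is random, it is not enough to average this conclusion. That would
give a bound in terms of $\E[U\mid X_t,\pi]$, whereas the WoW field is the further
projection $\E[U\mid X_t,\pi_t]$, whose norm can be smaller. We therefore choose
$Z$ so that it depends on $\pi$ only through $\pi_t$.

\subsection{Wasserstein-on-Wasserstein}\label{sec:wow}

From now on, fix $\bmu,\bnu\in\ProbTwo(\ProbTwo(\R^d))$ and
$\bPi\in\RC(\bmu,\bnu)$. Draw $\pi\sim\bPi$ and, given $\pi$, draw
$(X_0,X_1)\sim\pi$. Set
\[
U\coloneqq X_1-X_0,\qquad X_t\coloneqq X_0+tU,\qquad
S_t\coloneqq(X_t,\pi_t),\qquad M_t\coloneqq\operatorname{Law}(\pi_t).
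\]
We call $S_t$ the \emph{state} at time $t$. Given $\pi$, the point $X_t$ has law
$\pi_t$. Therefore
\begin{equation}\label{eq:state}
\E\,g(S_t)=\iint g(x,\mu)\,\dd\mu(x)\,\dd M_t(\mu)
\end{equation}
for nonnegative or integrable Borel $g$. Since $M_0=\bmu$ and $M_1=\bnu$, we get
in particular
\begin{equation}\label{eq:moments}
\E\bigl[\|X_0\|^2+\|X_1\|^2\bigr]
=\int\W_2^2(\mu,\delta_0)\,\dd(\bmu+\bnu)(\mu)<\infty .
\end{equation}
We may thus define
\[
C\coloneqq\cost(\bPi)=\E\|U\|^2,\qquad
a(t)\coloneqq\bigl\|\E[U\mid S_t]\bigr\|_{L^2}\le\sqrt C .
\]
The following lemma moves a random coupling along the curve $(M_t)_{t\in I}$.

\begin{lemma}\label{lem:step}
For all $s,t\in I$ and $\bGamma\in\RC(\bmu,M_t)$, there is
$\bGamma'\in\RC(\bmu,M_s)$ with
\[
\cost(\bGamma')\le\cost(\bGamma)+2|s-t|\,a(t)\sqrt{\cost(\bGamma)}+(s-t)^2C .
\]
\end{lemma}

It takes the place of the Benamou--Brenier formula in the proof of the main
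theorem.

\begin{theorem}[Piening, Duong and Steidl {\citep[Sec.~2.3]{pds}}]\label{thm:main}
For all $\bmu,\bnu\in\ProbTwo(\ProbTwo(\R^d))$ and $\bPi\in\RC(\bmu,\bnu)$, the
following statements hold.
\begin{enumerate}
\item[(i)] We have $\iint(\|x\|^2+\|x'\|^2)\,\dd\pi\,\dd\bPi<\infty$, that is,
$\bPi\in\ProbTwo(\ProbTwo(\R^d\times\R^d))$. The curve $(M_t)_{t\in I}$ is
absolutely continuous in $(\ProbTwo(\ProbTwo(\R^d)),\bW_2)$.
\item[(ii)] Among Borel fields $\tilde V\colon I\times\R^d\times\Prob(\R^d)\to\R^d$,
the loss
\[
J(\tilde V)\coloneqq\int_I\iint
\bigl\|\tilde V(t,\pr^t(x,x'),\pi_t)-(x'-x)\bigr\|^2
\,\dd\pi(x,x')\,\dd\bPi(\pi)\,\dd t
\]
has a minimizer $V$, unique up to null sets of $\dd\mu(x)\,\dd M_t(\mu)\,\dd t$.
\item[(iii)] The continuity equation
$\partial_tM_t+\operatorname{div}_{\Prob}(V_tM_t)=0$ holds in the sense of
Definition~\ref{def:ce}.
\item[(iv)] The kinetic energy obeys
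\[
\bW_2^2(\bmu,\bnu)\le
\int_I\iint\|V(t,x,\mu)\|^2\,\dd\mu(x)\,\dd M_t(\mu)\,\dd t
\le\cost(\bPi).
\]
All three terms agree if $\bPi=\operatorname{IP}^*_\sharp\operatorname{OP}^*$,
where the outer plan $\operatorname{OP}^*$ is an optimal coupling of $\bmu$ and
$\bnu$, and the $\operatorname{OP}^*$-measurable map $\operatorname{IP}^*$ assigns
to $(\mu,\nu)$ an optimal coupling $\operatorname{IP}^*_{\mu,\nu}$ of $\mu$ and
$\nu$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The regression residual $U-\E[U\mid S_t]$ is orthogonal to every square-integrable
function of the state. Applied to a competing field, this gives minimality and the
upper energy bound. Applied to the gradient of a test function, it gives the
continuity equation. Applied to the mean displacement from a matched source
particle, it gives the lower energy bound. The argument relies on the curve being
induced by a random coupling, as it always is in Theorem~\ref{thm:main}. It does
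not recover the results of \citep{ps} for arbitrary solutions of the continuity
equation.

\begin{thebibliography}{99}

\bibitem{albergo}
M.~Albergo and E.~Vanden-Eijnden.
Building normalizing flows with stochastic interpolants.
In \emph{Proceedings of ICLR}, 2023.

\bibitem{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2005.

\bibitem{at}
L.~Ambrosio and D.~Trevisan.
Well-posedness of Lagrangian flows and continuity equations in metric measure
spaces. \emph{Analysis \& PDE}, 7, 2014.

\bibitem{bvk}
C.~Bonet, C.~Vauthier, and A.~Korba.
Flowing datasets with Wasserstein over Wasserstein gradient flows.
In \emph{Proceedings of ICML}, 2025. arXiv:2506.07534.

\bibitem{dm}
C.~Dellacherie and P.-A.~Meyer.
\emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{haviv26}
D.~Haviv, E.~De~Brouwer, R.~Anand, R.~Ying, A.~Bentaieb, G.~Scalia, and
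H.~Corrada~Bravo.
When Riemann flows with Wasserstein: Generative modeling of probability
distributions on manifolds. arXiv:2609.25659, 2026.

\bibitem{haviv25}
D.~Haviv, A.-A.~Pooladian, D.~Pe'er, and B.~Amos.
Wasserstein flow matching: Generative modeling over families of distributions.
In \emph{Proceedings of ICML}, 2025.

\bibitem{kallenberg}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. Springer, 2nd edition, 2002.

\bibitem{lsz}
D.~Lacker, M.~Shkolnikov, and J.~Zhang.
Superposition and mimicking theorems for conditional McKean--Vlasov equations.
\emph{Journal of the European Mathematical Society}, 25, 2023.

\bibitem{lipman}
Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling. In \emph{Proceedings of ICLR}, 2023.

\bibitem{liu}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified
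flow. In \emph{Proceedings of ICLR}, 2023.

\bibitem{pds}
M.~Piening, R.~Duong, and G.~Steidl.
Generalized Wasserstein flow matching: Nested couplings for point cloud
generation. arXiv:2605.08424, 2026.

\bibitem{ps}
A.~Pinzi and G.~Savar\'e.
Nested superposition principle for random measures and the geometry of the
Wasserstein on Wasserstein space. arXiv:2510.07523, 2025.

\bibitem{st}
E.~Stepanov and D.~Trevisan.
Three superposition principles: currents, continuity equations and curves of
measures. \emph{Journal of Functional Analysis}, 272, 2017.

\bibitem{vauthier}
C.~Vauthier.
Variational analysis in the Wasserstein hierarchy. arXiv:2512.03726, 2025.

\end{thebibliography}

\appendix

\section{Background and Proofs}\label{app:proofs}

We use the same notion of solution as \citep{pds,ps}.

\begin{definition}\label{def:ce}
For $\Psi\in C_b^1(\R^k)$ and $\phi=(\phi_1,\dots,\phi_k)\in C_c^1(\R^d;\R^k)$,
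the associated cylindric function and its gradient are
\[
F(\mu)=\Psi\Bigl(\int\phi\,\dd\mu\Bigr),\qquad
\nabla_WF(x,\mu)=\sum_{i=1}^k\partial_i\Psi\Bigl(\int\phi\,\dd\mu\Bigr)\nabla\phi_i(x).
\]
A narrowly continuous curve $(M_t)_{t\in I}$ and a Borel field $V$ with
$\int_I\iint\|V\|\,\dd\mu\,\dd M_t\,\dd t<\infty$ solve the continuity equation
if, for every such $F$,
\[
\frac{\dd}{\dd t}\int F\,\dd M_t
=\iint\langle\nabla_WF(x,\mu),V(t,x,\mu)\rangle\,\dd\mu(x)\,\dd M_t(\mu)
\quad\text{in }\mathcal D'(0,1).
\]
\end{definition}

Besides basic integration and conditional expectation, we need three textbook
facts. For random variables in Polish spaces, conditional laws exist as Markov
kernels and are unique almost everywhere \citep[Ch.~6]{kallenberg}. For integrable
$U$ and increasing $\sigma$-algebras $\mathcal F_n$ generating $\mathcal F$, we
have $\E[U\mid\mathcal F_n]\to\E[U\mid\mathcal F]$ almost surely
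\citep[Ch.~7]{kallenberg}. Finally, a Lipschitz function on $I$ is differentiable
almost everywhere and is the integral of its derivative.

\medskip
We begin with the one-step estimate.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\textbf{Gluing along the state:}
Under the law $\bGamma(\dd\gamma)\,\gamma(\dd z,\dd y)$, let $K_\mu$ be the
conditional law of $\gamma$ given $\gamma_1=\mu$, and let $L_{\gamma,y}$ be the
conditional law of $z$ given $(\gamma,y)$. Then
\begin{equation}\label{eq:disint}
\gamma(\dd z,\dd y)=\gamma_1(\dd y)\,L_{\gamma,y}(\dd z)
\qquad\text{for $\bGamma$-a.e.\ }\gamma,
\end{equation}
because both sides are the conditional law of $(z,y)$ given $\gamma$. Having drawn
$(\pi,X_0,X_1)$, draw $\gamma\sim K_{\pi_t}$ and then $Z\sim L_{\gamma,X_t}$. The
joint law is
\begin{equation}\label{eq:joint}
\bPi(\dd\pi)\;\pi(\dd x,\dd x')\;K_{\pi_t}(\dd\gamma)\;L_{\gamma,\pr^t(x,x')}(\dd z).
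\end{equation}

\textbf{The new random coupling:}
Since $\pi_t\sim M_t$, which is also the law of $\gamma_1$ under $\bGamma$, we have
$\gamma\sim\bGamma$ and $\gamma_1=\pi_t$ almost surely. The two middle factors of
\eqref{eq:joint} commute by Fubini's theorem. Thus, given $(\pi,\gamma)$, we still
have $(X_0,X_1)\sim\pi$. Under this conditioning, it follows that $X_s\sim\pi_s$,
that $X_t\sim\gamma_1$, and by \eqref{eq:disint} that $(Z,X_t)\sim\gamma$.

Let $\gamma'$ be the conditional law of $(Z,X_s)$ given $(\pi,\gamma)$. This is a
random plan with marginals $\gamma_0\sim\bmu$ and $\pi_s\sim M_s$. Its law
$\bGamma'$ therefore lies in $\RC(\bmu,M_s)$, and
\[
\cost(\bGamma)=\E\|X_t-Z\|^2,\qquad\cost(\bGamma')=\E\|X_s-Z\|^2 .
\]
Both costs are finite by \eqref{eq:moments}, since $Z$ has the same law as $X_0$.

\textbf{Expanding the square:}
As $X_s=X_t+(s-t)U$, we have
\[
\cost(\bGamma')=\cost(\bGamma)+2(s-t)\,\E\langle X_t-Z,U\rangle+(s-t)^2C .
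\]
The last two factors of \eqref{eq:joint} depend on $(\pi,X_0,X_1)$ only through
$S_t$. Hence $G\coloneqq\E[X_t-Z\mid\pi,X_0,X_1]$ is a function of $S_t$, and
\[
\bigl|\E\langle X_t-Z,U\rangle\bigr|
=\bigl|\E\langle G,U\rangle\bigr|
=\bigl|\E\langle G,\E[U\mid S_t]\rangle\bigr|
\le a(t)\,\|G\|_{L^2}
\le a(t)\sqrt{\cost(\bGamma)} .\qedhere
\]
\end{proof}

We can now prove the theorem, keeping the notation of Section~\ref{sec:wow}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Moments and absolute continuity:}
The integrability in (i) is \eqref{eq:moments}. It implies
$\int\W_2^2(\mu,\delta_0)\,\dd M_t(\mu)=\E\|X_t\|^2<\infty$, so
$M_t\in\ProbTwo(\ProbTwo(\R^d))$. Applying \eqref{eq:trivial} to the law of
$(\pr^s,\pr^t)_\sharp\pi$ gives $\bW_2^2(M_s,M_t)\le(s-t)^2C$. This proves (i).

\textbf{The velocity field:}
There is a Borel field $V$ such that, for every $t\in I$,
\begin{equation}\label{eq:field}
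V(t,S_t)=\E[U\mid S_t]\quad\text{almost surely.}
\end{equation}
Only joint measurability needs an argument. Take successively finer finite
partitions $\mathcal A_n$ that generate the Borel sets of $\R^d\times\Prob(\R^d)$,
and put
\[
V^n(t,\cdot)\coloneqq\sum_{A\in\mathcal A_n}
\frac{\E[U\mathbf 1_A(S_t)]}{\E[\mathbf 1_A(S_t)]}\,\mathbf 1_A,
\qquad 0/0\coloneqq0 .
\]
Each $V^n$ is Borel by Fubini's theorem. Let $V=\lim_nV^n$ where the limit exists,
and $V=0$ elsewhere. For fixed $t$, the variable $V^n(t,S_t)$ is the conditional
expectation of $U$ given the cell of $\mathcal A_n$ containing $S_t$. Letting
$n\to\infty$ gives \eqref{eq:field}. In particular $a$ is Borel, and by
\eqref{eq:state} the kinetic energy of $V$ equals $\int_Ia(t)^2\,\dd t\le C$. This
is the upper bound in (iv).

\textbf{Unique minimizer:}
For a Borel field $\tilde V$, Pythagoras' theorem and \eqref{eq:field} give
\[
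\E\|\tilde V(t,S_t)-U\|^2=\E\|\tilde V(t,S_t)-V(t,S_t)\|^2+C-a(t)^2,
\]
with both sides infinite if $\tilde V(t,S_t)\notin L^2$. Integrating in $t$ and
using \eqref{eq:state}, we find $J(V)\le C$ and
\[
J(\tilde V)=J(V)+\int_I\iint\|\tilde V-V\|^2\,\dd\mu\,\dd M_t\,\dd t .
\]
This proves (ii).

\textbf{Continuity equation:}
The curve $(M_t)$ is narrowly continuous because every $t\mapsto\pi_t$ is, and $V$
is integrable because its energy is finite. Let $F$ be cylindric. For every $\pi$
with finite second moments, the chain rule shows that $t\mapsto F(\pi_t)$ is $C^1$
with
\[
\frac{\dd}{\dd t}F(\pi_t)
=\int\langle\nabla_WF(\pr^t(x,x'),\pi_t),x'-x\rangle\,\dd\pi(x,x').
\]
Since $\nabla_WF$ is bounded and $\E\|U\|<\infty$, we may integrate over
$t\in[0,s]$ and $\pi\sim\bPi$ in either order. Using \eqref{eq:field}, we obtain
\[
\int F\,\dd M_s-\int F\,\dd M_0
=\int_0^s\E\langle\nabla_WF(S_t),U\rangle\,\dd t
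=\int_0^s\E\langle\nabla_WF(S_t),V(t,S_t)\rangle\,\dd t .
\]
By \eqref{eq:state}, this proves (iii).

\textbf{Lower energy bound:}
Define
\[
w(t)\coloneqq\inf\bigl\{\sqrt{\cost(\bGamma)}:\bGamma\in\RC(\bmu,M_t)\bigr\}.
\]
The law of $(\pr^0,\pr^t)_\sharp\pi$ is a competitor of cost $t^2C$, so $w$ is
finite and $w(0)=0$. Apply Lemma~\ref{lem:step} along a minimizing sequence for
$w(t)$. For all $s,t\in I$, this yields
\begin{equation}\label{eq:w}
w(s)^2\le w(t)^2+2|s-t|\,a(t)\,w(t)+(s-t)^2C .
\end{equation}
Since $a(t)\le\sqrt C$, the right-hand side is at most
$(w(t)+|s-t|\sqrt C)^2$, so $w$ is Lipschitz. Let $t\in(0,1)$ be a point where $w$
is differentiable. If $w(t)>0$, then letting $s\downarrow t$ in the difference
quotient of \eqref{eq:w} gives $2w(t)w'(t)\le2a(t)w(t)$. If $w(t)=0$, then $t$
minimizes $w$ and $w'(t)=0$. In both cases $w'(t)\le a(t)$. With
\eqref{eq:trivial} and Cauchy--Schwarz, we conclude that
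\[
\bW_2(\bmu,\bnu)\le w(1)=\int_Iw'(t)\,\dd t\le\int_Ia(t)\,\dd t
\le\Bigl(\int_Ia(t)^2\,\dd t\Bigr)^{1/2}.
\]

\textbf{Equality for optimal plans:}
If $\bPi=\operatorname{IP}^*_\sharp\operatorname{OP}^*$, then
\[
\cost(\bPi)=\int\W_2^2(\mu,\nu)\,\dd\!\operatorname{OP}^*(\mu,\nu)=\bW_2^2(\bmu,\bnu).
\]
The two bounds in (iv) coincide, which completes the proof.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Wasserstein flow matching.}
Theorem~\ref{thm:main} is due to \citep{pds}. Our proofs of (i)--(iii) and of the
upper bound use the ideas of that paper in probabilistic notation. Those ideas go
back to Euclidean flow matching \citep{albergo,lipman,liu}. For measures on
manifolds, \citep{haviv26} likewise shows that averaging conditional fields
preserves the weak continuity equation. The construction of a jointly Borel
conditional expectation from finite partitions is Doob's, see \citep[Ch.~V]{dm}.
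Our departure from \citep{pds} is the lower bound, which here is independent of the
continuity equation.

\paragraph{Superposition principles.}
Bonet, Vauthier and Korba \citep{bvk} derive a continuity equation from absolute
continuity in the WoW space over a compact manifold, and leave the converse open.
Pinzi and Savar\'e \citep{ps} prove both directions over $\R^d$, following the
strategy of \citep{at}, and deduce their Benamou--Brenier formula. They note that,
for fields of finite energy, the superposition step can also be drawn from
\citep{st} or \citep{lsz}. These results cover general weak solutions, which is
more than Theorem~\ref{thm:main} requires. It is also shown in \citep{ps,pds}, by
measurable selection, that our $w(t)$ equals $\bW_2(\bmu,M_t)$. Working with $w$
itself lets us use only the immediate inequality \eqref{eq:trivial}.

\paragraph{Gluing and semiconcavity.}
The computation in Section~\ref{sec:euclid} is a form of the classical
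superdifferentiability of $\W_2^2$ and of the formula for its derivative along a
curve, see \citep[Secs.~7.3, 8.4 and 10.2]{ags}. Vauthier \citep{vauthier}
constructs couplings of velocity plans and develops a subdifferential calculus at
every level of the Wasserstein hierarchy. These are the closest precedents for
Lemma~\ref{lem:step}, and we do not claim nested gluing as new. What we add is the
observation that the single law \eqref{eq:joint} both defines a random coupling and
makes $Z$ conditionally independent of $U$ given $S_t$, and that this suffices for
the lower energy bound.

\end{document}
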